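\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\clD}{\overline{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\fm}{\mathfrak{m}}
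\newcommand{\sff}{\mathsf{f}}
\newcommand{\sfg}{\mathsf{g}}
\newcommand{\sfv}{\mathsf{v}}
\newcommand{\ini}{\mathrm{in}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}

\title{Examples of periodic, chaotic and ascending filtered Wasserstein gradient flows in topology optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Okazaki and Yamada introduced a filtered Wasserstein gradient flow for mass optimization and showed that it approximates the gradient flow on bounded time intervals. In this article, we construct examples which limit what can hold for large times. The domain is any smooth bounded convex domain of dimension at least two, and the three smoothing parameters are any positive numbers. Suppose that the reciprocal of the material law is affine and nonconstant near the mean density. We prove that, by the choice of a smooth load alone, the filtered flow reproduces any inward pointing vector field on a ball of any dimension, up to an arbitrarily small $C^1$-error. Thus suitable loads give periodic orbits, positive entropy and open sets of initial data without convergence. If the reciprocal is affine on the whole range of smoothed densities, the filtered flow can also turn an almost best design into an almost worst one, and end at distance at least one third of the diameter of the domain from the gradient flow. The loads depend on the smoothing parameters. The results cover heat conduction and linear elasticity.
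\end{abstract}

\begin{flushleft}
{\bf MSC2020 Subject Classifications: 35Q93, 49Q22, 74P15, 37D10}
\end{flushleft}

\section{Introduction}
Density based methods of topology optimization usually need a filter. A density filter changes the objective function \cite{Bourdin}. Its use is therefore compatible with descent methods, and both discretizations and algorithms can be analyzed by variational arguments \cite{Papa,KKLS}. A sensitivity filter \cite{Sigmund} keeps the objective function and changes the direction of the update. It has a variational interpretation in some cases \cite{SM}, but the decrease of the objective function is not built into it. Both kinds of filters are often implemented by an equation of Helmholtz type \cite{LS}.

Recently, Okazaki and Yamada \cite{OY} combined the two filters in the setting of mass optimization \cite{BB}. A design is a probability measure $\mu$ on a convex domain $\clD$. With $p_t$ denoting the Neumann heat semigroup, the objective function $J_\delta(\mu)$ is the compliance of the material with coefficient $\kappa(\mu p_\delta)$. Its sensitivity $S_\delta[\mu]$ is filtered by an operator which depends on the current design, and the mass is transported along the result:
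\[
\partial_t\mu^\eta_t=\dv\big(\mu^\eta_t\nabla S^\eta[\mu^\eta_t]\big),\qquad
S^\eta[\mu]-\eta\dv\big(\mu p_\ep\nabla S^\eta[\mu]\big)=S_\delta[\mu].
\]
For $\eta=0$ this is the Wasserstein gradient flow $\mu_t$ of $J_\delta$. Theorem 4.5 in \cite{OY} states that, for each exponent $\beta\in(0,\frac12)$, solutions with a common initial state satisfy
\begin{equation}\label{OYest}
\cW_2(\mu_t,\mu^\eta_t)\le A\,\eta^{\beta}\,t\,e^{At}.
\end{equation}
In its proof the load enters $A$ only through its $L^2$-norm. The output of the optimization is the state at a large time, about which \eqref{OYest} gives no information. One would like to know, at least for small $\eta$, that the filtered flow decreases $J_\delta$, that it converges, and that it remains near the gradient flow.

Our purpose is to show that all three properties fail under the assumptions of \cite{OY}, and that the long-time behavior can be as complicated as that of an arbitrary ordinary differential equation. Let $D\subset\R^d$, $d\ge2$, be smooth, bounded and convex, and fix any $\delta,\ep,\eta>0$. Assume that $1/\kappa$ is affine and nonconstant near the mean density $1/|D|$. Given an inward pointing vector field $X$ on the unit ball of $\R^n$, Theorem \ref{main} provides a smooth load for which the filtered flow has a forward invariant $n$-dimensional ball carrying a vector field $C^1$-close to $X$. For an open set of initial data, which includes smooth positive densities, $n$ linear observables of the solution obey $\dot q=X(q)$ up to a small error at all times after a transient. Periodic orbits, chaos and nonconvergence follow in Corollary \ref{chaos}.

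Assume next that $1/\kappa$ is affine on the whole range of the densities $\mu p_\delta$. Then the same solutions can be made to start near the minimum value of $J_\delta$ and to stay, after the transient, near its maximum value. Corollary \ref{lower} gives, for every $\eta>0$, a load of norm at most one and a smooth initial density such that
\[
\liminf_{t\to\infty}\cW_2(\mu_t,\mu_t^\eta)\ge\tfrac13\diam D .
\]
Hence no bound that is uniform in time and over bounded loads improves on the trivial bound $\diam D$ by more than a factor of three. Laws with affine reciprocal belong to the RAMP family \cite{SS}. Theorem \ref{main} also allows $1/\kappa$ to be sufficiently close to affine, which includes laws for which $J_\delta$ is convex. We stress that our loads depend on $\eta$, and that we do not treat every law; see Example \ref{laws} and Remark \ref{limits}.

The idea of proving complexity by realizing arbitrary vector fields on invariant manifolds comes from the work of Pol\'a\v{c}ik and Rybakowski on parabolic equations \cite{Pol,PR}. Vakulenko \cite{Vak} developed it using localized modes and neural networks, and our reduction to a network in Subsection \ref{network} is in that spirit. For flows of measures, oscillating solutions of a descent-ascent flow were recently found in \cite{MP}. Here the equation is a prescribed approximation of a descent flow, and only the load is free. The new point is that the dependence of the filter on the design makes point masses interact, and that the load controls every entry of an arbitrarily large block of the interaction matrix. In particular, this block need not be symmetric. We are not aware of earlier published results on the long-time behavior of this flow.

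The article is organized in the following way. Section \ref{prelim} fixes the setting and collects some dynamical tools. In Section \ref{interaction}, we show that the interaction of point masses can be prescribed. In Section \ref{construction}, we construct a suitable sensitivity and then a load which produces it. Section \ref{results} contains the main theorem and its consequences.

\section{Preliminary}\label{prelim}
Throughout, $D\subset\R^d$ is a bounded convex domain with $C^\infty$-boundary, $d\ge2$, and $\delta,\ep,\eta>0$ are fixed. The space $\cP(\clD)$ of probability measures carries the distance $\cW_2$, for which it is compact. We set $\bar\rho:=1/|D|$ and $\fm:=\bar\rho\,dx$. The Neumann heat kernel $p_t(x,y)$ is smooth and positive on $\clD\times\clD$. We write $\mu p_t(y):=\int p_t(x,y)\,\mu(dx)$ and denote the minimum and the maximum of $p_\delta(\cdot,\cdot)$ by $c_1$ and $c_2$. Thus $c_1\le\mu p_\delta\le c_2$.

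A \emph{law} is a smooth, bounded, non-decreasing function $\kappa$ on $(0,\infty)$ such that $\inf\kappa>0$ and $\kappa',\kappa''$ are bounded. Let $\Gamma_0\subset\partial D$ have positive surface measure, and let $H^1_{\Gamma_0}$ be the space of $H^1$-functions vanishing on $\Gamma_0$. For heat conduction the state $u$ is scalar and $\bA\nabla u:=\nabla u$. For elasticity it is $\R^d$-valued and $\bA\nabla u:=\lambda_1(\nabla u+\nabla u^T)+\lambda_2(\dv u)I_d$ with $\lambda_1,\lambda_2>0$. We take the boundary load to be zero. For a load $f\in C_c^\infty(D)$, scalar or vector valued accordingly, the state $u_\rho\in H^1_{\Gamma_0}$ is defined by
\begin{equation}\label{state}
\int_D\kappa(\rho)\,\bA\nabla u_\rho:\nabla\phi\,dx=\int_Df\cdot\phi\,dx\quad\text{for all }\phi\in H^1_{\Gamma_0}.
\end{equation}
The compliance and its first variation are
\begin{equation}\label{sens}
J(\rho):=\frac12\int_Df\cdot u_\rho\,dx,\qquad S[\rho]:=-\frac12\kappa'(\rho)\,\bA\nabla u_\rho:\nabla u_\rho .
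\end{equation}
The functional $J_\delta(\mu):=J(\mu p_\delta)$ has the first variation $S_\delta[\mu]:=p_\delta S[\mu p_\delta]$.

Let $L_\mu:=\dv(\mu p_\ep\nabla\,\cdot\,)$, and let $R_\mu:=(1-\eta L_\mu)^{-1}$ with the Neumann condition. Then $S^\eta[\mu]=R_\mu S_\delta[\mu]$. We consider
\begin{equation}\label{flow}
\partial_t\mu_t+\dv(\mu_t\sfv[\mu_t])=0 .
\end{equation}
This is the \emph{filtered flow} $\mu^\eta_t$ if $\sfv=-\nabla S^\eta$, and the \emph{gradient flow} $\mu_t$ if $\sfv=-\nabla S_\delta$.

The operator $R_\mu$ fixes constants. The Schauder and $L^p$-estimates \cite{ADN} give
\begin{equation}\label{elliptic}
\|R_\mu V\|_{C^{k+2,1/2}}\le C_k\|V\|_{C^{k,1/2}},\qquad
\|R_\mu V\|_{C^1}+\|R_\mu V\|_{W^{2,2d}}\le C\|V\|_{L^{2d}}
\end{equation}
uniformly in $\mu$. Subtracting the equations for $R_\mu V$ and $R_\nu V$, we obtain
\begin{equation}\label{resolvent}
R_\mu V-R_\nu V=\eta R_\mu\dv\big((\mu p_\ep-\nu p_\ep)\nabla R_\nu V\big).
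\end{equation}
For $\bx=(x_1,\dots,x_M)\in D^M$ we set $\mu_\bx:=\frac1M\sum_i\bm\delta_{x_i}$, $R_\bx:=R_{\mu_\bx}$ and $L_\bx:=L_{\mu_\bx}$. By \eqref{resolvent},
\begin{equation}\label{dR}
\partial_\bx(R_\bx V)=\eta R_\bx\dv\big(\partial_\bx(\mu_\bx p_\ep)\nabla R_\bx V\big).
\end{equation}

\begin{lem}\label{wellposed}
For every $k$, the maps $S_\delta,S^\eta\colon\cP(\clD)\to C^k(\clD)$ are Lipschitz. Their compositions with $\bx\mapsto\mu_\bx$ are smooth, with bounds on the derivatives which depend on $f$ only through its norm in $(H^1_{\Gamma_0})^*$. Both flows have unique global solutions, which depend continuously on the initial state.
\end{lem}
\begin{proof}
Since the heat kernel is smooth, $\mu\mapsto\mu p_t$ is Lipschitz and $\bx\mapsto\mu_\bx p_t$ is smooth, with values in any $C^k(\clD)$. The form in \eqref{state} is coercive by the Poincar\'e or the Korn inequality, and it is linear in $\kappa(\rho)$. Hence $\rho\mapsto u_\rho\in H^1$ and $\rho\mapsto S[\rho]\in L^1$ are smooth on the positive functions in $C(\clD)$, with bounds of the stated kind on $\{c_1\le\rho\le c_2\}$. The first two claims follow from the boundedness of $p_\delta\colon L^1\to C^k$, together with \eqref{elliptic} and \eqref{resolvent}. Both velocities are tangent to $\partial D$. The usual fixed point argument for characteristics \cite{Dob} therefore gives the last claim.
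\end{proof}

Each solution is the push-forward of its initial state by the characteristic flow. In particular, $\mu_{\bx(t)}$ solves \eqref{flow} when $\dot\bx=F(\bx)$, where $F_i(\bx):=\sfv[\mu_\bx](x_i)$. We also set $H_i(\bx):=-\nabla\sfv[\mu_\bx](x_i)$, which is a symmetric matrix.

\begin{dfn}
A compact set $\cT=\{\Theta_1\le0,\dots,\Theta_l\le0\}\subset D^M$, with smooth functions $\Theta_j$, is called a trap for \eqref{flow} if $\nabla\Theta_j\cdot F<0$ on $\cT\cap\{\Theta_j=0\}$ for each $j$, and all $H_i$ are positive definite on $\cT$.
\end{dfn}

\begin{lem}\label{trap}
Let $\cT$ be a trap, $\bx^0\in\cT$ and $\zeta>0$. For every solution $\mu_t$ of \eqref{flow} starting sufficiently close to $\mu_{\bx^0}$, there is a curve $\bx(t)\in\cT$ with $\bx(0)=\bx^0$ and $\cW_2(\mu_t,\mu_{\bx(t)})\le\zeta$ for all $t\ge0$.
\end{lem}
\begin{proof}
Set $C_D:=1+\diam D$ and suppose that $\cW_2(\mu_0,\mu_{\bx^0})\le s^2$, with $s<1$ small. An optimal coupling gives $\mu_0=\frac1M\sum_i\nu_i$ with probability measures $\nu_i$ such that $\frac1M\sum_i\nu_i(|x-x_i^0|>s)\le s^2$. Let $\Psi_t$ be the flow of $\sfv[\mu_t]$ and $x_i(t):=\Psi_t(x_i^0)$. Consider the maximal time interval starting at $0$ on which $\bx(t)\in\cT$ and $\cW_2(\mu_t,\mu_{\bx(t)})\le2C_Ds$.

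By Lemma \ref{wellposed} and the compactness of $\cT$, for small $s$ the matrix $\nabla\sfv[\mu_t]$ is negative definite on each ball $B(x_i(t),2s)\subset D$ during this interval. Therefore $|x-x_i^0|\le s$ implies $|\Psi_t(x)-x_i(t)|\le s$, and
\[
\cW_2(\mu_t,\mu_{\bx(t)})^2\le s^2+s^2(\diam D)^2\le C_D^2s^2 .
\]
Moreover $\dot\bx=F(\bx)+O(s)$, so $\Theta_j(\bx(t))$ has a negative derivative whenever it vanishes. Thus the interval has no finite endpoint. It remains to take $s\le\zeta/C_D$.
\end{proof}

We also use the classical invariant manifold theorem in the following form; see \cite[Theorems 6.1.2 and 6.1.7]{Henry}.

\begin{lem}\label{slow}
For $\ell,\sigma>0$ there is $K_0(\ell,\sigma)$ with the following property. Let $\sff,\sfg$ be smooth and compactly supported, with $C^1$-norms at most $\ell$. Let $\cA$ be a matrix with $\cA v\cdot v\ge K_0|v|^2$ for all $v$. Then the finite dimensional system
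\begin{equation}\label{slowfast}
\dot q=\sff(q,v),\qquad\dot v=-\cA v+\sfg(q,v)
\end{equation}
has an invariant graph $v=\Sigma(q)$ of class $C^1$ with $\|\Sigma\|_{C^1}\le\sigma$.
\end{lem}

\section{Interaction of point masses through the filter}\label{interaction}
In this section we replace $S_\delta[\mu]$ with a function $V\in C^\infty(\clD)$ which does not depend on $\mu$. Without the filter, the atoms would descend $V$ independently of each other. With the filter, they are governed by
\[
F_i[V](\bx):=-\nabla(R_\bx V)(x_i),\qquad H_i[V](\bx):=\nabla^2(R_\bx V)(x_i).
\]
Let $Z=\{z_1,\dots,z_N\}\subset D$ consist of $N$ distinct points. If $D$ is a ball, we assume that its center is not in $Z$. Let $b_j(y)$ be the derivative of $x\mapsto p_\ep(x,y)$ at $z_j$ in the direction $e_1$. For $\nu\in\cP(\clD)$ define $T_\nu\colon C_c^\infty(D\setminus Z)\to\R^{N\times N}$ by
\[
T_\nu(\Phi)_{ij}:=\partial_1\big[R_\nu\dv(b_j\nabla\Phi)\big](z_i).
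\]
Let $g_i^\nu(y)$ be the same derivative, taken at $z_i$, of the Green function $x\mapsto G_\nu(x,y)$ of $R_\nu$. It is smooth in $D\setminus\{z_i\}$, and
\begin{equation}\label{Tkernel}
T_\nu(\Phi)_{ij}=\int_D\Phi\,\dv(b_j\nabla g_i^\nu)\,dy .
\end{equation}

\begin{lem}\label{onto}
The map $T_\fm$ is surjective.
\end{lem}
\begin{proof}
Suppose that a matrix $(c_{ij})$ annihilates the range, and set $\beta_i:=\sum_jc_{ij}b_j$. By \eqref{Tkernel},
\begin{equation}\label{relation}
\sum_i\dv(\beta_i\nabla g_i^\fm)=0\quad\text{in }D\setminus Z.
\end{equation}
Each $\beta_i$ is a solution of the Neumann heat equation evaluated at a positive time. Hence it is real analytic in $D$ and smooth on $\clD$, and $\partial_\bn\beta_i=0$.

It suffices to prove $\beta_i=0$. Indeed, this gives $\sum_jc_{ij}\partial_1\phi(z_j)=0$ for every Neumann eigenfunction $\phi$. The same then holds for every $\phi\in C_c^\infty(D)$, whose eigenfunction expansion converges in $C^1(\clD)$. Thus $c_{ij}=0$.

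Fix $i$, move $z_i$ to the origin, and write $\beta=\beta_i$, $y=(y_1,\dots,y_d)$ and $t=|y|^2$. We have $R_\fm=\lambda^2(\lambda^2-\Delta)^{-1}$ with $\lambda^2=1/(\eta\bar\rho)$. Near the origin, $g^\fm_l$ is therefore analytic for $l\ne i$, while $g_i^\fm$ is the sum of an analytic function and a nonzero multiple of
\[
y_1E(t),\qquad E(t):=t^{-d/4}K_{d/2}(\lambda\sqrt t).
\]
Here $K_{d/2}$ is the modified Bessel function. Since $\Delta(y_1E)=\lambda^2y_1E$ for $y\neq0$, equation \eqref{relation} yields, for small $y\ne0$,
\begin{equation}\label{local}
\mathsf aE(t)+\mathsf bE'(t)=\mathsf c,\qquad
\mathsf a:=\partial_1\beta+\lambda^2y_1\beta,\quad \mathsf b:=2y_1\,y\cdot\nabla\beta,
\end{equation}
with $\mathsf c$ analytic at $0$. Let $\beta^{(k)}$ be the homogeneous part of degree $k$ of the Taylor series of $\beta$. Below we use the series of $K_{d/2}$ from \cite[\S10.27, \S10.31]{DLMF}.

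\emph{Even $d$.} Here $E=t^{-d/2}P(t)+\tilde P(t)\log t$, with entire functions satisfying $P(0)\tilde P(0)\ne0$. Restrict \eqref{local} to lines through $0$. Since the logarithm is not meromorphic, its coefficient vanishes:
\begin{equation}\label{logpart}
\mathsf a\tilde P+\mathsf b\tilde P'=0 .
\end{equation}
It follows that $\mathsf c\tilde P=\mathsf b\,(E'\tilde P-E\tilde P')$. The last bracket is $t^{-d/2-1}$ times an analytic function with the value $-\frac d2P(0)\tilde P(0)\neq0$ at $0$. Thus $\mathsf b$ is $t^{d/2+1}$ times an analytic function.

The homogeneous parts of $\mathsf b$ are $2ky_1\beta^{(k)}$, and $y_1$ is coprime to $t$. Hence $t^2$ divides $\beta^{(k)}$ for all $k\ge1$. In particular $\beta^{(2)}=0$, and the part of degree one of \eqref{logpart} gives $\beta(0)=0$. If $\beta^{(k)}$ were the first nonzero term, the part of degree $k-1$ of \eqref{logpart} would give $\partial_1\beta^{(k)}=0$. This is impossible for a nonzero polynomial divisible by $t$. So $\beta=0$.

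\emph{Odd $d$.} Here $E=t^{-d/2}P(t)+\tilde P(t)$, with entire functions and $P(0)\ne0$. On a line through $0$ with coordinate $s$, the function $|s|^{-d-2}$ is not meromorphic. Hence its coefficient in \eqref{local} vanishes:
\begin{equation}\label{oddpart}
tP\,(\partial_1\beta+\lambda^2y_1\beta)+(2tP'-dP)\,y_1\,y\cdot\nabla\beta=0 .
\end{equation}
An analytic solution of \eqref{oddpart} which vanishes at $0$ is zero. Indeed, its first nonzero term would satisfy $t\,\partial_1\beta^{(k)}=dk\,y_1\beta^{(k)}$ with $k\geq1$. If $l\le k$ is the degree of this term in $y_1$, the coefficients of $y_1^{l+1}$ give $l=dk$, a contradiction.

On the other hand, \eqref{oddpart} has the radial analytic solution $\omega(t)$ determined by
\[
\big(2(1-d)P+4tP'\big)\omega'+\lambda^2P\omega=0,\qquad\omega(0)=1,
\]
and $\omega'(0)\ne0$. Therefore $\beta=\beta(0)\,\omega(|y|^2)$ near $0$.

Let $r_0$ and $r_1$ be the minimum and the maximum of $|y|$ on $\partial D$. Our assumption on $Z$ gives $r_0<r_1$. By analytic continuation along rays, $\beta(y)=\Omega(|y|)$ in $D$, with $\Omega$ analytic on $[0,r_1)$. Convexity gives $y\cdot\bn>0$ on $\partial D$, so the Neumann condition forces $\Omega'=0$ on $[r_0,r_1)$. Hence $\beta$ is constant. Since $\omega'(0)\neq0$, we conclude that $\beta=0$.
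\end{proof}

For $M\ge N$ and $\by=(y_1,\dots,y_M)\in(\R^d)^M$ we write $\by=(\xi,w)$. Here $\xi=(y_{1,1},\dots,y_{N,1})$ consists of the first coordinates of the first $N$ points, and $w\in\R^{Md-N}$ consists of all other coordinates. A matrix $W$ acting on $\by$ has corresponding blocks $W_{11},W_{12},W_{21},W_{22}$.

\begin{prop}\label{rescale}
Let $N\in\mathbb N$ and $x^*\in D$, and let $\cN$ be an open neighborhood of $\fm$. There exist $M\ge N$ and distinct points $z_1,\dots,z_M\in D\setminus\{x^*\}$ with $\mu_\bz\in\cN$ such that the following holds. Every $N\times N$ matrix is the block $W_{11}$ of a matrix $W$ with this property: for any $\varphi_1,\dots,\varphi_M\in C_c^\infty(\R^d)$ there are functions $V_r\in C_c^\infty(D)$ such that, as $r\to0$,
\begin{align*}
r^{-1}F_i[V_r](\bz+r\by)&\to(W\by)_i-\nabla\varphi_i(y_i)&&\text{in }C^1_{\rm loc},\\
H_i[V_r](\bz+r\by)&\to\nabla^2\varphi_i(y_i)&&\text{locally uniformly}.
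\end{align*}
\end{prop}
\begin{proof}
Choose $Z$ as above with $x^*\notin Z$. By Lemma \ref{onto}, $T_\fm$ maps some $N^2$ functions to a basis. By \eqref{elliptic} and \eqref{resolvent}, so does $T_\nu$ for $\nu$ near $\fm$. We add sufficiently many equidistributed points to $Z$, so that $\mu_\bz\in\cN$ and $T_{\mu_\bz}$ is surjective. The kernels in \eqref{Tkernel} are continuous at the added points. They therefore stay linearly independent after these points are removed, and $T_{\mu_\bz}$ is surjective already on $C_c^\infty(D\setminus\{z_1,\dots,z_M\})$.

Take $\Phi$ in this space and set $V_0:=(1-\eta L_\bz)\Phi$. Since $R_\bz V_0=\Phi$ vanishes near all $z_i$, both $F[V_0]$ and $H[V_0]$ vanish at $\bz$. Let $W$ be the derivative of $F[V_0]$ at $\bz$. By \eqref{dR}, $W_{11}=-\frac\eta MT_{\mu_\bz}(\Phi)$, so we can choose $\Phi$ to obtain the prescribed block. Now put
\[
\Phi_r(x):=r^2\sum_i\varphi_i\Big(\frac{x-z_i}r\Big),\qquad V_r:=V_0+(1-\eta L_\bz)\Phi_r .
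\]
Then $\|\Phi_r\|_{W^{2,2d}}\le Cr^{1/2}$ and $\|\Phi_r\|_{C^{2,1/2}}\le Cr^{-1/2}$. By \eqref{resolvent},
\[
R_\bx V_r=R_\bx V_0+\Phi_r+e_\bx,\qquad e_\bx:=\eta R_\bx\dv\big((\mu_\bx p_\ep-\mu_\bz p_\ep)\nabla\Phi_r\big).
\]
Let $\bx=\bz+r\by$ with $\by$ bounded. By Taylor's formula, $R_\bx V_0$ contributes $W\by$ and $0$ to the two limits. For small $r$, the term $\Phi_r$ contributes exactly $-\nabla\varphi_i(y_i)$ and $\nabla^2\varphi_i(y_i)$. Finally, $\mu_\bx p_\ep-\mu_\bz p_\ep=O(r)$ in every $C^k$, so \eqref{elliptic} and \eqref{dR} give
\[
\|e_\bx\|_{C^1}\le Cr^{3/2},\qquad\|e_\bx\|_{C^2}\le Cr^{1/2},\qquad
\|\partial_\bx e_\bx\|_{C^1}\le C\|\Phi_r+e_\bx\|_{W^{2,2d}}\le Cr^{1/2}.
\]
Hence $r^{-1}\nabla e_\bx(x_i)$, its derivative in $\by$, and $\nabla^2e_\bx(x_i)$ are all $O(r^{1/2})$.
\end{proof}

\section{Construction of the sensitivity and the load}\label{construction}
In this section we fix a polynomial vector field $X$ on $\R^n$ with $q\cdot X(q)<0$ for $|q|=1$. We also fix $q_0\in\R^n$ with $|q_0|<1$, a point $x^*\in D$, a number $\gamma\in(0,1)$ and an open interval $I\subset(0,\infty)$ containing $\bar\rho$. The sets
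\[
\cP_I:=\{\mu\in\cP(\clD)\mid\mu p_\delta(\clD)\subset I\},\qquad
\cN:=\{\mu\in\cP_I\mid\cW_2(\mu,\fm)<\gamma/2\}
\]
are open neighborhoods of $\fm$.

\subsection{Embedding of the vector field}\label{network}
Every polynomial is a linear combination of powers of linear forms. Hence $X(q)=B_0h^0(A_0q)$, where $A_0,B_0$ are matrices and the polynomial map $h^0$ acts coordinatewise. We append $n$ coordinates by setting $A:=\binom{A_0}{I_n}$, $B:=(B_0,\ I_n-B_0A_0)$ and $h:=(h^0,0)$. Then, for some $N$,
\[
X(q)=Bh(Aq),\qquad BA=I_n,\qquad h(\xi)=(h_1(\xi_1),\dots,h_N(\xi_N)).
\]
The matrix $\Pi:=I_N-AB$ is a projection onto $\ker B$. Let $M$ and $\bz$ be given by Proposition \ref{rescale}. For $q\in\R^n$ and $v=(v',v'')\in\ker B\times\R^{Md-N}$, we set
\[
\sff_0(q,v):=Bh(Aq+v'),\qquad\sfg_0(q,v):=(\Pi h(Aq+v'),0),\qquad\cB:=\{|q|\le2,\ |v|\le2\}.
\]
Let $\ell:=1+\|\sff_0\|_{C^2(\cB)}+\|\sfg_0\|_{C^2(\cB)}$ and $\varrho:=2|A|+\sqrt M+4$. We choose $\sigma>0$ and then $K$ such that
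\begin{equation}\label{sigmaK}
10\ell\sigma<\min\Big\{\gamma,\ 1-|q_0|,\ \min_{|q|=1}(-q\cdot X(q))\Big\},\qquad
K>\max\Big\{\frac\ell\sigma,\ K_0(7\ell,\sigma)\Big\}.
\end{equation}
For $r>0$ we define
\[
\cO:=\prod_{i=1}^MB(z_i,\varrho r),\qquad
\cK:=\bigcup_{i=1}^M\big\{z_i+rs\ \big|\ s\in\R^d,\ |s|\le\varrho,\ |s\cdot e_2|\le\tfrac12\big\}.
\]
We only consider $r$ so small that the closed balls $\overline B(z_i,\varrho r)$ are disjoint subsets of $D\setminus\{x^*\}$ and that $\mu_\bx\in\cN$ for $\bx\in\overline\cO$. Let $\bx^\ini:=\bz+r\by^\ini$, where $\by^\ini$ has $\xi=Aq_0$, has $y_{i,2}=1$ for all $i$, and has all other coordinates zero. No point $x_i^\ini$ belongs to $\cK$.

\begin{lem}\label{model}
There exist $r,t_0>0$, a function $V_r\in C_c^\infty(D)$, a matrix $\cA$ with $\cA v\cdot v\ge K|v|^2$, and affine coordinates $(q,v)$ for $\bx=\bz+r(\xi,w)$ with $q=B\xi$ and $\cB\subset\cO\cap\cK^M$, such that $(F,H)=(F[V_r],H[V_r])$ has the following properties.
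\begin{enumerate}
\item[\rm(P1)] On $\cB$, the equation $\dot\bx=F(\bx)$ has the form \eqref{slowfast} with $\|\sff-\sff_0\|_{C^1(\cB)}<\sigma$ and $\|\sfg-\sfg_0\|_{C^1(\cB)}<\sigma$.
\item[\rm(P2)] All $H_i$ are positive definite on $\cB$.
\item[\rm(P3)] The solution starting at $\bx^\ini$ stays in $\cO$ on $[0,t_0]$, and $|q(t_0)-q_0|<\sigma$, $|v(t_0)|<\sigma$.
\end{enumerate}
These properties persist if the perturbation of $F$ is small in $C^1(\cB)$ and in $C(\overline\cO)$, and that of $H$ is small in $C(\cB)$.
\end{lem}
\begin{proof}
Let $c:=1+\max_i\max_{[-\varrho,\varrho]}|h_i'|$, and take $W$ from Proposition \ref{rescale} with $W_{11}=cI_N-K\Pi$. For $\Lambda>1$ choose $\varphi_i\in C_c^\infty(\R^d)$ such that, for $|s|\le\varrho$,
\[
\varphi_i(s)=\frac c2s_1^2-\int_0^{s_1}h_i+\frac\Lambda2\sum_{k=2}^ds_k^2\quad(i\le N),\qquad
\varphi_i(s)=\frac\Lambda2|s|^2\quad(i>N).
\]
There $\nabla^2\varphi_i\ge I_d$, and the limit system of Proposition \ref{rescale} reads
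\begin{equation}\label{net}
\dot\xi=h(\xi)-K\Pi\xi+W_{12}w,\qquad\dot w=-\Lambda w+W_{21}\xi+W_{22}w .
\end{equation}
We introduce the coordinates
\[
q=B\xi,\qquad v'=\Pi\xi,\qquad v''=\Lambda^{1/2}(w-\Lambda^{-1}W_{21}\xi).
\]
Then $\xi=Aq+v'$ and $w=\Lambda^{-1/2}v''+\Lambda^{-1}W_{21}\xi$. The matrix $W$ does not depend on $\Lambda$. For large $\Lambda$ we thus have $|\xi|\le2|A|+2$ and $|w|\le\frac12$ on $\cB$, so that $\cB\subset\cO\cap\cK^M$. Since $B\Pi=0$, the system \eqref{net} becomes
\begin{align*}
\dot q&=Bh(\xi)+BW_{12}w,\qquad\dot v'=-Kv'+\Pi h(\xi)+\Pi W_{12}w,\\
\dot v''&=-(\Lambda-W_{22})v''+\Lambda^{-1/2}\big(W_{22}W_{21}\xi-W_{21}\dot\xi\big),
\end{align*}
with $\dot\xi$ given by \eqref{net}. Set $\cA:=\operatorname{diag}(K,\Lambda-W_{22})$, which has the required lower bound for large $\Lambda$. Then $\sff-\sff_0$ and $\sfg-\sfg_0$ are $O(\Lambda^{-1/2})$ in $C^1(\cB)$.

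Next, start \eqref{net} at $\by^\ini$. As long as $|\xi-Aq_0|\le1$, we have
\[
|w(t)|\le\sqrt M\,e^{-(\Lambda-C)t}+C/\Lambda,\qquad|\dot\xi|\le C,
\]
with $C$ independent of large $\Lambda$. Hence $|\by|<\varrho$ up to the time $t_0:=\Lambda^{-1}\log\Lambda$. At that time $w=O(\Lambda^{-1})$ and $\xi-Aq_0=O(t_0)$, so $(q,v)(t_0)\to(q_0,0)$ as $\Lambda\to\infty$.

We fix $\Lambda$ so large that the limit system has the three properties. Their persistence is clear for (P1) and (P2), and follows from Gronwall's inequality for (P3). By Proposition \ref{rescale}, they hold for $V_r$ when $r$ is small.
\end{proof}

\subsection{A channel which the filter does not see}
We now cut a deep and narrow channel into $V_r$. It determines the gradient flow, while its effect on the filtered flow is negligible.

\begin{lem}\label{channel}
There exists $V\in C_c^\infty(D)$ such that $(F[V],H[V])$ satisfies {\rm(P1)--(P3)} and the following hold.
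\begin{enumerate}
\item[\rm(P4)] $V\ge\max V-\frac\gamma4\osc V$ on $\cK$, and $V(x^\ini_i)\le\min V+\frac\gamma4\osc V$ for all $i$.
\item[\rm(P5)] The point $x^*$ is a nondegenerate global minimum of $V$, and the solutions of $\dot x=-\nabla V(x)$ starting at the points $x_i^\ini$ converge to $x^*$.
\end{enumerate}
\end{lem}
\begin{proof}
Since $d\ge2$, the open set $D\setminus\cK$ is connected. Its compactly supported diffeomorphisms act transitively on tuples of distinct points \cite{MV}. The image of a short segment under such a map provides a smooth embedded arc $\Gamma\subset D\setminus\cK$ whose relative interior contains $x^*,x_1^\ini,\dots,x_M^\ini$. Let $\Gamma'$ be a compact subarc of the relative interior containing these points.

On a small compact neighborhood $Y\subset D\setminus\cK$ of $\Gamma'$, let $\tau(x)$ be the signed arclength from $x^*$ to the point of $\Gamma$ nearest to $x$. The function $U:=\tau^2+\operatorname{dist}(\cdot,\Gamma)^2$ is smooth on $Y$, and $\nabla^2U(x^*)=2I_d$. On $\Gamma'$ its gradient is tangent to $\Gamma$, and its gradient flow is $\dot\tau=-2\tau$. Set
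\[
m:=\max|V_r|,\qquad b:=\frac8\gamma\big(m+\max_YU\big),\qquad V:=(1-\chi)V_r+\chi\,(U-b),
\]
where $\chi$ is smooth, $0\le\chi\le1$, $\operatorname{supp}\chi\subset\operatorname{int}Y$, and $\chi=1$ near $\Gamma'$. Then $\min V=V(x^*)=-b$ and $0\le\max V\le m$. We also have $V=V_r\ge-m$ on $\cK$ and $V(x_i^\ini)\le-b+\max_YU$. This proves (P4) and (P5).

Shrink $\operatorname{supp}\chi$ to $\Gamma'$. The function $V-V_r$ stays bounded, so it tends to zero in $L^{2d}$. Let $e_\bx:=R_\bx(V-V_r)$. By \eqref{elliptic} and \eqref{dR}, both $e_\bx$ and $\partial_\bx e_\bx$ tend to zero in $C^1(\clD)$, uniformly in $\bx$. Moreover $(1-\eta L_\bx)e_\bx=0$ in the fixed neighborhood $D\setminus Y$ of $\cK$, so interior estimates give $\nabla^2e_\bx\to0$ uniformly on $\cK$. As $\cB\subset\cK^M$, the persistence statement of Lemma \ref{model} applies.
\end{proof}

\subsection{Loads for heat conduction and linear elasticity}
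\begin{dfn}
For $\theta\ge0$, we denote by $\cL(I,\theta)$ the set of laws $\kappa$ such that $\psi:=1/\kappa$ satisfies $\psi'(\bar\rho)<0$ and $|\psi''|\le\theta|\psi'(\bar\rho)|$ on $I$.
\end{dfn}

\begin{ex}\label{laws}
\begin{enumerate}
\item A law which equals $\kappa_0/(1-s/s_0)$ on an open interval $I\supset[c_1,c_2]$ belongs to $\cL(I,0)$. This is the harmonic interpolation, a member of the RAMP family \cite{SS}.
\item Let $\kappa_*$ be a law which is smooth up to $0$, with $\kappa_*'(0)>0$. For any bounded $I$ and $\theta>0$, the law $\kappa_*(as)$ belongs to $\cL(I,\theta)$ when $a>0$ is small. An example is $\kappa_0+1-e^{-as}$. This law is concave, so $J_\delta$ is convex in $\mu$ by the Dirichlet principle.
\item Let $\kappa$ be any law with $\kappa'(\bar\rho)>0$. Using a cutoff, replace $1/\kappa$ by its tangent line on a short interval around $\bar\rho$. The new law is arbitrarily $C^1$-close to $\kappa$ and belongs to $\cL(I,0)$ for some $I$.
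\end{enumerate}
\end{ex}

The next lemma uses the effect familiar from laminates: when the load oscillates rapidly in one direction, the flux is almost independent of the design.

\begin{lem}\label{load}
Let $V\in C_c^\infty(D)$ and $\zeta>0$. There exist $\theta>0$ and $C_0\in\R$ such that, for every $\kappa\in\cL(I,\theta)$, some load $f\in C_c^\infty(D)$ satisfies
\begin{equation}\label{close}
\sup_{\mu\in\cP_I}\|S_\delta[\mu]-V+C_0\|_{C^2(\clD)}\le\zeta,\qquad
\sup_{\bx\in\overline\cO}\|\partial_\bx S_\delta[\mu_\bx]\|_{C^2(\clD)}\le\zeta .
\end{equation}
\end{lem}
\begin{proof}
The Neumann eigenfunction expansion of $V$ converges in $C^2(\clD)$. Hence there is a finite combination $\tilde V$ of eigenfunctions with $\|p_\delta\tilde V-V\|_{C^2}\le\zeta/4$. Take $C_0>\max\tilde V$ and approximate $C_0-\tilde V$ in $L^1$ by $\alpha^2$ with $\alpha\in C_c^\infty(D)$, so that
\[
\|p_\delta(\alpha^2)+V-C_0\|_{C^2}\le\zeta/2 .
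\]
For $\kappa\in\cL(I,\theta)$ set
\[
S_\infty[\mu]:=-p_\delta\Big(\alpha^2\,\frac{\psi'(\mu p_\delta)}{\psi'(\bar\rho)}\Big).
\]
The quotient is $1+O(\theta)$ for $\mu\in\cP_I$. For $\mu=\mu_\bx$ with $\bx\in\overline\cO$, its derivative in $\bx$ is $O(\theta)$. The constants do not depend on $\kappa$. We can thus fix $\theta$ so that $S_\infty$ satisfies \eqref{close} with $3\zeta/4$ in place of $\zeta$.

Now fix $\kappa$. For heat conduction let $\mathsf u:=1$ and $\mathsf e:=e_1$. For elasticity let $\mathsf u:=e_1$ and $\mathsf e:=e_1\otimes e_1$. Define $a>0$ by $a^2|\psi'(\bar\rho)|\,\bA\mathsf e:\mathsf e=4$, and consider
\[
f_k:=-a\dv\big(\alpha\cos(k\,x\cdot e_1)\,\bA\mathsf e\big),\qquad
\tilde u:=\frac ak\,\psi(\rho)\,\alpha\sin(k\,x\cdot e_1)\,\mathsf u,\qquad\rho=\mu p_\delta .
\]
The following estimates are uniform in $\mu\in\cP(\clD)$, since $\rho$ is bounded in $C^1$ and has values in $[c_1,c_2]$. We have $\kappa(\rho)\nabla\tilde u=a\alpha\cos(k\,x\cdot e_1)\mathsf e+O(1/k)$ in $L^\infty$. Thus $\tilde u$ solves \eqref{state} for the load $f_k$ up to an error $O(1/k)$ in $(H^1_{\Gamma_0})^*$. Coercivity gives $\|u_\rho-\tilde u\|_{H^1}=O(1/k)$. Using $\kappa'\psi^2=-\psi'$, we obtain
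\[
S[\rho]=-\alpha^2\,\frac{\psi'(\rho)}{\psi'(\bar\rho)}\big(1+\cos(2k\,x\cdot e_1)\big)+O(1/k)\quad\text{in }L^1 .
\]
We apply $p_\delta$ and integrate the oscillating term by parts. This yields $\|S_\delta[\mu]-S_\infty[\mu]\|_{C^2}=O(1/k)$.

The loads $f_k$ are bounded in $(H^1_{\Gamma_0})^*$. By Lemma \ref{wellposed}, the second derivatives of $\bx\mapsto S_\delta[\mu_\bx]-S_\infty[\mu_\bx]\in C^2(\clD)$ are bounded uniformly in $k$. By interpolation, the first derivatives tend to zero uniformly on $\overline\cO$. Hence $f=f_k$ satisfies \eqref{close} for large $k$.
\end{proof}

\section{Long-time behavior of the filtered flow}\label{results}
Let $\mathbb B$ be the closed unit ball of $\R^n$. The statements below hold both for heat conduction and for elasticity, on any domain $D$ as in Section \ref{prelim}.

\begin{thm}\label{main}
Let $\delta,\ep,\eta>0$, and let $I\subset(0,\infty)$ be an open interval containing $\bar\rho$. Let $X$ be a $C^1$ vector field on $\R^n$ with $q\cdot X(q)<0$ on $\partial\mathbb B$, and let $|q_0|<1$, $x^*\in D$ and $\gamma\in(0,1)$. Then there is $\theta>0$, depending on these data, with the following property. For every $\kappa\in\cL(I,\theta)$ there exist a load $f\in C_c^\infty(D)$, a function $Q\in C_c^\infty(D;\R^n)$, a nonempty open set $\cU\subset\cP(\clD)$ and $t_0>0$ such that:
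\begin{enumerate}
\item[\rm(1)] There are an inward pointing vector field $\tilde X$ on $\mathbb B$ with $\|\tilde X-X\|_{C^1(\mathbb B)}\le\gamma$ and a continuous map $\iota\colon\mathbb B\to\cP(\clD)$ with $\int Q\,d\iota(q)=q$, such that $\iota$ maps solutions of $\dot q=\tilde X(q)$ to solutions of the filtered flow.
\item[\rm(2)] For every initial state $\bar\mu\in\cU$, the curve $q(t):=\int Q\,d\mu_t^\eta$ satisfies $|q(t_0)-q_0|\le\gamma$, and for all $t\ge t_0$
\[
|q(t)|\le1+\gamma,\qquad|\dot q(t)-X(q(t))|\le\gamma,\qquad\cW_2(\mu^\eta_t,\fm)\le\gamma .
\]
\item[\rm(3)] If in addition $I\supset[c_1,c_2]$, then $\osc J_\delta>0$, and for all $\bar\mu\in\cU$ and $t\ge t_0$
\[
J_\delta(\bar\mu)\le\min J_\delta+\gamma\osc J_\delta,\qquad
J_\delta(\mu_t^\eta)\ge\max J_\delta-\gamma\osc J_\delta .
\]
Moreover, the gradient flow starting at $\bar\mu$ satisfies $\limsup_{t\to\infty}\cW_2(\mu_t,\bm\delta_{x^*})\le\gamma$.
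\end{enumerate}
\end{thm}
\begin{proof}
By approximating $X$ in $C^1(2\mathbb B)$ and halving $\gamma$, we may assume that $X$ is a polynomial. We use the objects of Section \ref{construction}. Let $V$ be given by Lemma \ref{channel}, and apply Lemma \ref{load} with a small $\zeta$. All smallness conditions on $\zeta$ below are independent of $\kappa$.

Let $(F,H)$ belong to the filtered flow with the resulting load. Since $R_\bx$ fixes constants, \eqref{close}, \eqref{elliptic} and \eqref{dR} give
\[
\|F-F[V]\|_{C^1(\overline\cO)}+\|H-H[V]\|_{C(\overline\cO)}\le C\zeta .
\]
Thus $(F,H)$ satisfies (P1)--(P3) for small $\zeta$. In particular, $\sff$ and $\sfg$ have $C^1(\cB)$-norms at most $\ell$. On $\cT:=\{|q|\le1,\ |v|\le\sigma\}$ we have
\begin{equation}\label{fX}
|\sff(q,v)-X(q)|\le2\ell\sigma<\gamma/5,
\end{equation}
because $X=\sff_0(\cdot,0)$. By \eqref{sigmaK}, $q\cdot\dot q<0$ on the face $|q|=1$, and $v\cdot\dot v\le-K\sigma^2+\ell\sigma<0$ on the face $|v|=\sigma$. Together with (P2), this shows that $\cT$ is a trap for the filtered flow.

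Let $B_i$ be the $i$-th column of $B$. Choose $Q\in C_c^\infty(D;\R^n)$ which, near $\overline B(z_i,\varrho r)$, equals $Mr^{-1}((x-z_i)\cdot e_1)B_i$ for $i\le N$ and $0$ for $i>N$. Then $\int Q\,d\mu_\bx=B\xi=q$ for $\bx\in\cO$.

(1) Multiply $\sff$ and $\sfg$ by a cutoff which is supported in the interior of $\cB$, equals one near $\cT$, and has gradient at most $6$. The new $C^1$-norms are at most $7\ell$, so Lemma \ref{slow} gives an invariant graph with $\|\Sigma\|_{C^1}\le\sigma$. Its part over $\mathbb B$ lies in $\cT$, and it is therefore forward invariant for $F$. Let $\iota(q):=\mu_\bx$, where $\bx$ has the coordinates $(q,\Sigma(q))$, and let $\tilde X(q):=\sff(q,\Sigma(q))$. Then $|\tilde X-X|\le2\ell\sigma$, and
\[
|\partial_q\tilde X-\partial_qX|\le|\partial_q\sff(q,\Sigma)-\partial_q\sff_0(q,0)|+|\partial_v\sff|\,|\partial_q\Sigma|\le3\ell\sigma .
\]
By \eqref{sigmaK}, this proves (1).

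(2) By (P3), the filtered flow carries $\mu_{\bx^\ini}$ in time $t_0$ to some $\mu_{\bx^0}$, where $\bx^0\in\cT$ and its coordinate $q$ is within $\sigma$ of $q_0$. Let $\zeta'>0$. By Lemmas \ref{wellposed} and \ref{trap}, there is an open neighborhood $\cU$ of $\mu_{\bx^\ini}$ such that every solution starting in $\cU$ satisfies
\begin{equation}\label{track}
\cW_2(\mu_t^\eta,\mu_{\bx(t)})\le\zeta'\quad(t\ge t_0)
\end{equation}
for some curve $\bx(t)\in\cT$ with $\bx(t_0)=\bx^0$. The quantities $q(t)$ and $\dot q(t)$ are the values at $\mu_t^\eta$ of the uniformly continuous maps
\[
\mu\mapsto\int Q\,d\mu,\qquad\mu\mapsto-\int\nabla Q\,\nabla S^\eta[\mu]\,d\mu .
\]
At $\mu_\bx$ with $\bx\in\cT$, these maps equal $q$ and $\sff(q,v)$. Since also $\mu_\bx\in\cN$, assertion (2) follows from \eqref{fX} and \eqref{track} when $\zeta'$ is small.

(3) Now $\cP_I=\cP(\clD)$. Integrating the first variation along the segment from $\fm$ to $\mu$ and using \eqref{close}, we obtain
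\[
\Big|J_\delta(\mu)-J_\delta(\fm)-\int V\,d(\mu-\fm)\Big|\le2\zeta\quad\text{for all }\mu\in\cP(\clD).
\]
The range of $\mu\mapsto\int V\,d\mu$ is $[\min V,\max V]$, and $\cT\subset\cK^M$. Thus (P4) and \eqref{track} give the assertions on $J_\delta$ once $\zeta$, $\zeta'$ and $\cU$ are small.

By (P5), there is $s\in(0,\gamma/2)$ such that $\nabla^2V>0$ on $\overline B(x^*,s)\subset D$. Then $\nabla V(x)\cdot(x-x^*)>0$ on the boundary of this ball. The trajectories of $-\nabla V$ from the points $x_i^\ini$ all lie in its interior at some time $t_1$. Set $\cT^*:=\overline B(x^*,s)^M$. For small $\zeta$, \eqref{close} shows that $\cT^*$ is a trap for the gradient flow. By Gronwall's inequality, this flow carries $\mu_{\bx^\ini}$ in time $t_1$ to some $\mu_\bx$ with $\bx\in\cT^*$. We apply Lemmas \ref{wellposed} and \ref{trap} once more and shrink $\cU$. Then $\cW_2(\mu_t,\bm\delta_{x^*})\le\gamma$ for all $t\ge t_1$.
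\end{proof}

The set $\cU$ contains smooth positive densities, for instance $\mu_{\bx^\ini}p_s$ with small $s>0$.

\begin{cor}\label{chaos}
Let $\delta,\ep,\eta>0$, and let $\kappa$ be a law such that $1/\kappa$ is affine and nonconstant near $\bar\rho$.
\begin{enumerate}
\item[\rm(1)] For some smooth load, the filtered flow has a nonconstant periodic orbit, and no solution starting in a certain nonempty open set converges as $t\to\infty$. In particular, no functional decreases strictly along all nonconstant solutions.
\item[\rm(2)] For some smooth load, the filtered flow has a compact invariant set with positive topological entropy and infinitely many periodic orbits.
\end{enumerate}
\end{cor}
\begin{proof}
We have $\kappa\in\cL(I,0)$ for some $I$, so Theorem \ref{main} applies for every $X$ and $\gamma$.

(1) Take $n=2$, $X(q)=(1-4|q|^2)q+q^\perp$, $q_0=(\frac12,0)$ and $\gamma=\frac1{10}$. A $C^1$-curve with $|\dot q-X(q)|\le\gamma$ cannot leave the annulus $\frac14\le|q|\le\frac34$, and its angular velocity there is at least $\frac35$. By Theorem \ref{main}(2), $\int Q\,d\mu_t^\eta$ has no limit. The Poincar\'e--Bendixson theorem gives a periodic orbit of $\tilde X$ in the annulus, and $\iota$ is injective.

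(2) Take $n=3$ and an inward pointing field $X$ which has, in the interior of $\mathbb B$, a hyperbolic periodic orbit with a transversal homoclinic orbit. This property is $C^1$-open, so $\tilde X$ has it for small $\gamma$. By the Birkhoff--Smale theorem \cite[\S6.5]{KH}, $\tilde X$ has a suspended horseshoe. The map $\iota$ is a homeomorphism onto its image and conjugates the two flows.
\end{proof}

\begin{cor}\label{lower}
Let $\delta>0$, and let $\kappa$ be a law such that $1/\kappa$ is affine and nonconstant on a neighborhood of $[c_1,c_2]$. For all $\ep,\eta>0$ and $k\in\mathbb N$, there are a load with $\|f\|_{C^k(\clD)}\le1$ and a smooth positive initial density such that
\[
\liminf_{t\to\infty}\cW_2(\mu_t,\mu_t^\eta)\ge\tfrac13\diam D .
\]
\end{cor}
\begin{proof}
Since $|x-y|\le\cW_2(\fm,\bm\delta_x)+\cW_2(\fm,\bm\delta_y)$, there are $x^*\in D$ and $\gamma\in(0,1)$ with $\cW_2(\fm,\bm\delta_{x^*})\ge\frac13\diam D+2\gamma$. Apply parts (2) and (3) of Theorem \ref{main} with $X(q)=-q$, and use the triangle inequality. Multiplying $f$ by a small $s>0$ multiplies both velocities by $s^2$. This only rescales time.
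\end{proof}

\begin{rem}
The loss of descent comes from the difference between the weight $\mu p_\ep$ of the filter and the weight $\mu$ of the Wasserstein metric. If $\mu$ is a smooth positive density and the filter is defined with $\mu$ itself, integration by parts gives
\[
\frac d{dt}J_\delta=-\int_D\nabla S_\delta\cdot\nabla S^\eta\,d\mu
=-\int_D|\nabla S^\eta|^2\,d\mu-\eta\int_D\big|\dv(\mu\nabla S^\eta)\big|^2dx\le0 .
\]
Theorem \ref{main}(3) shows that this monotonicity can fail for every $\ep>0$.
\end{rem}

\begin{rem}
The formulas in Examples 4.2 and 4.3 of \cite{OY} differ from the first variation \eqref{sens} by the factor $-2$. Parts (1) and (2) of Theorem \ref{main} and Corollary \ref{chaos} also hold with that convention. One applies Lemma \ref{load} to $-V/2$.
\end{rem}

\begin{rem}\label{limits}
Our loads oscillate rapidly and depend on $\eta$, so we make no claim about the limit $\eta\to0$ with a fixed load. The recurrent motion takes place on the small scale $r$, the ratio $\osc J_\delta/\min J_\delta$ may be small, and we do not show that $\cU$ contains the uniform density. A fixed law of power type with exponent $3$ is covered by Corollary \ref{chaos} only after the $C^1$-small modification in Example \ref{laws}(3). We do not know whether this modification can be avoided.
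\end{rem}

\end{document}
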